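\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LA}{\ell_{\rm LA}}

\title{\bf Mixed Effects Mixture of Experts: Short Proofs of Consistency and Corrected Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed effects mixture of experts model (MEMoE) of Yue, Yan, Han and Fu describes longitudinal data with latent subgroups, and is fitted by maximizing a Laplace-approximated likelihood. We give a short proof of its consistency theorem under the original conditions. Comparing the posterior mode with the true random effect yields an integrable envelope. Translating by the true random effect shows that the mode is almost surely unique at each parameter value. Wald's covering argument then applies. Second moments suffice, and the posterior may be multimodal. The companion normality theorem is false as stated: in a random-intercept model satisfying all its conditions, the limiting variance is twice the stated one. We prove a corrected version by rescaling, under the original moment condition.
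\end{abstract}

\noindent{\it Keywords:} Laplace approximation; M-estimation; Posterior mode; Sandwich covariance.

\section{Introduction}

Repeated measurements on a subject are correlated, and the population they come from is often heterogeneous. Linear mixed models handle the first feature through random effects \citep{laird}, while mixtures of experts handle the second through a covariate-dependent gate \citep{jacobs}. The MEMoE of \citet{yue} combines the two. Its likelihood involves an integral over each random effect, which those authors replace by a Laplace approximation \citep{tierney}. Their Theorem~1 states that the resulting estimator is consistent. Their Theorem~2 states a normal limit for the coefficients of each expert.

Much of the theory of such estimators concerns regimes in which the approximation error vanishes, typically because clusters grow \citep{vonesh,ogden,bilodeau}. With bounded clusters, the approximate likelihood is instead studied as an M-estimation criterion. The closest general treatment is that of \citet{westling}, for variational approximations. They assume a unique inner maximizer, semicontinuity and an integrable envelope, and apply the consistency theorem of \citet{wald} in the form of \citet[Theorem~5.14]{vdv}.

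For the MEMoE, however, the work lies in verifying such hypotheses. The only proof we know is that of \citet{yue}. It bounds the mode through its normal equations and carries this bound through the criterion, which requires sixth moments and a lower bound on the gate. It obtains continuity from the implicit function theorem, taking for granted that the mode is unique at every parameter value. That uniqueness can fail (Example~1). This paper makes three contributions.

(i) We prove the consistency theorem in full, without normal equations, the implicit function theorem or a lower bound on the gate. The envelope and the continuity both come from centering at the true random effect.

(ii) We show that the normality theorem cannot hold as stated, because its covariance ignores the estimation of the other parameters (Example~2).

(iii) We prove normality with the correct covariance. One change of scale replaces the term-by-term Lipschitz estimates of the original argument.

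The general tools are classical. The covering argument is Wald's, and the sandwich expansion goes back to \citet{huber} and \citet{white}. That a generic linear perturbation has a unique maximizer is a standard consequence of convex analysis \citep[Section~25]{rock}; for almost sure uniqueness in statistics, see \citet[Lemma~2.6]{kim} and \citet{cox}. The observation used here is that the Gaussian random effect itself supplies the perturbation.

Section~2 fixes the model and the criterion, and Section~3 states the theorems. Section~4 contains the two examples, and Section~5 concludes. Complete proofs follow the references.

\section{Methods}

\subsection{The Model}

We describe one subject and omit its index $i$. It has $n\ge1$ responses and design $X=(n,w,(x_j,z_j)_{j\le n})$, where $x_j\in\R^p$, $z_j\in\R^q$ and $w\in\R^d$. The responses are
\[
y_j=x_j^\top\beta_{v_j}+z_j^\top u^*+\varepsilon_j,\qquad j=1,\dots,n .
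\]
Given $X$, the random effect $u^*$ and the $n$ pairs $(v_j,\varepsilon_j)$ are independent, with
\[
u^*\sim\N(\kappa w,\Sigma),\qquad
\Pr(v_j=k)=\pi_{jk}:=\pi_k(x_j,z_j;\alpha),\qquad
\varepsilon_j\mid v_j=k\sim\N(0,\sigma_k^2)
\]
for $k\in[K]=\{1,\dots,K\}$. The vector $\Psi\in\Theta$ lists the free entries of $\alpha$, $(\beta_k,\sigma_k^2)_{k\le K}$, $\kappa$ and $\Sigma$. Its true value is $\Psi_0$.

We make explicit the conventions used in the proofs of \citet{yue}: the $N$ subjects are independent and identically distributed, $n$ is bounded, the gate is continuous in $\alpha$, and each $\sigma_k^2$ is positive on $\Theta$. For consistency, the first two are relaxed in the remark after the proof.

\subsection{The Laplace Criterion}

Write $\varphi(\cdot;\mu,\Sigma)$ for the normal density and put $e_{jk}(u)=y_j-x_j^\top\beta_k-z_j^\top u$. The joint log density of the responses and the random effect is
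\[
h(u;\Psi)=\log\varphi(u;\kappa w,\Sigma)+\sum_{j=1}^n\log\sum_{k=1}^K\pi_{jk}\,\varphi\big(e_{jk}(u);0,\sigma_k^2\big).
\]
Let $\gamma_{jk}\propto\pi_{jk}\varphi(e_{jk}(u);0,\sigma_k^2)$, with $\sum_k\gamma_{jk}=1$, be the responsibilities, and set
\begin{equation}\label{eq:H}
H(u;\Psi)=\Sigma^{-1}+\sum_{j,k}\frac{\gamma_{jk}}{\sigma_k^2}z_jz_j^\top,
\qquad
\Lambda=h+\frac q2\log(2\pi)-\frac12\log|H| .
\end{equation}
The matrix $H$ is the positive definite approximation to $A:=-\nabla_u^2h$ that \citet{yue} use in their algorithm and in their proof of consistency.

A \emph{mode} $\hat u=\hat u(\Psi)$ is a global maximizer of $h(\cdot;\Psi)$. Ties may be broken by any measurable rule. Define
\[
\ell(\Psi)=\Lambda(\hat u(\Psi);\Psi),\qquad
\LA(\Psi)=\sum_{i=1}^N\ell_i(\Psi),\qquad
M(\Psi)=\E\,\ell(\Psi).
\]
The estimator $\hat\Psi$ maximizes $\LA$ over $\Theta$.

\section{Asymptotical Properties}

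We begin with consistency. The conditions and their labels are those of \citet{yue}.
\begin{itemize}
\item[(A1)] The covariates $x_j$, $z_j$ and $w$ have finite sixth moments.
\item[(A2)] $\Theta$ is compact.
\item[(A3)] $c_1I\preceq\Sigma\preceq c_2I$ on $\Theta$, where $0<c_1\le c_2<\infty$.
\item[(A4)] $\Psi_0$ is the only maximizer of $M$ on $\Theta$.
\item[(A5)] A common shift of the gate parameters $\alpha_1,\dots,\alpha_K$ leaves the gate unchanged.
\end{itemize}
Condition (A4) contains all the identifiability that is needed, so (A5) will not be used.

\begin{theorem}\label{thm:1}
Assume (A1)--(A5). Then $\hat\Psi\xrightarrow{p}\Psi_0$ as $N\to\infty$. The same holds for every estimator in $\Theta$ with $\LA(\hat\Psi)\ge\LA(\Psi_0)-o_p(N)$.
\end{theorem}

The first assertion is Theorem~1 of \citet{yue}. For the limiting distribution, put
\[
J_\Psi=-\E\,\nabla^2\ell(\Psi_0),\qquad
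K_\Psi=\E\big[\nabla\ell(\Psi_0)\nabla\ell(\Psi_0)^\top\big],
\]
and let $J_{\beta_k}$ and $K_{\beta_k}$ be the diagonal blocks belonging to $\beta_k$. The original paper lists four more conditions. It leaves the quantifiers in the last two implicit. We read them as holding almost surely, for all $u$ and all $\Psi$ in an open ball $U$ centered at $\Psi_0$.
\begin{itemize}
\item[(B1)] $\E[z_jz_j^\top]$ is finite and positive definite.
\item[(B2)] $J_{\beta_k}$ is finite and positive definite.
\item[(B3)] $A(u;\Psi)\succ0$, and $A(\hat u;\Psi)\succeq(\lambda_0+\lambda_1n)I$ for constants $\lambda_0,\lambda_1>0$.
\item[(B4)] The third partial derivatives of $h$ in $u$ are bounded in absolute value by $Ln$, for a constant $L$.
\end{itemize}
Theorem~2 of \citet{yue}, whose statement lists (B1)--(B3) and whose proof also assumes (B4), asserts that
\begin{equation}\label{eq:claim}
\sqrt N(\hat\beta_k-\beta_{k,0})\xrightarrow{d}\N\big(0,\,J_{\beta_k}^{-1}K_{\beta_k}J_{\beta_k}^{-1}\big).
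\end{equation}
Example~2 disproves this. The corrected theorem uses the whole matrix $J_\Psi$. We also state two conditions that justify a Taylor expansion of the score.
\begin{itemize}
\item[(C1)] $U\subset\Theta$; that is, $\Psi_0$ is an interior point.
\item[(C2)] On $U$, $\log\pi_k(x,z;\alpha)$ has continuous $\alpha$-derivatives of orders $m=1,2,3$, bounded by a constant times $(1+\|x\|+\|z\|)^m$.
\end{itemize}
The softmax gate of the original paper satisfies (C2).

\begin{theorem}\label{thm:2}
Assume (A1)--(A5), (B3), (B4), (C1) and (C2). Then $J_\Psi$ and $K_\Psi$ exist and are finite. If $J_\Psi$ is nonsingular, then the maximizer $\hat\Psi$ satisfies
\[
\sqrt N(\hat\Psi-\Psi_0)\xrightarrow{d}\N(0,V),\qquad V=J_\Psi^{-1}K_\Psi J_\Psi^{-1}.
\]
In particular, $\sqrt N(\hat\beta_k-\beta_{k,0})$ is asymptotically normal, and its covariance is the $\beta_k$ block of $V$. Condition (B4) can be omitted if the $z_j$ are bounded.
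\end{theorem}

Theorem~\ref{thm:2} gives \eqref{eq:claim} when the entries of $J_\Psi$ linking $\beta_k$ to the other parameters vanish. This includes the case in which $\beta_k$ is the only unknown, where nonsingularity follows from (B2).

\section{Examples}

\noindent\textbf{Example 1:} \emph{The mode need not be unique.}
Take $K=2$, $n=1$, $x_1=z_1=1$, $\pi_1=\pi_2=1/2$, $\kappa=0$ and $\Sigma=\sigma_1^2=\sigma_2^2=1$. Given a response $y$, consider $\beta_1=y-2$ and $\beta_2=y+2$. Then
\[
h(u)=-u^2+\log\cosh(2u)+\text{constant}.
\]
This function is even and $h''(0)=2$, so it has at least two modes. If $\Theta$ contains these parameter values for all $|y|\le1$, then with positive probability a subject has two modes somewhere in $\Theta$. Thus (A1)--(A3) do not give uniqueness for all $\Psi$ at once. Our proof needs it only at one fixed $\Psi$ at a time.

\medskip
\noindent\textbf{Example 2:} \emph{Assertion \eqref{eq:claim} is false.}
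Take one expert, $n=2$, $x_j=z_j=1$ and $w\sim\text{Bernoulli}(1/2)$. Let
\[
\Psi=(\beta,\kappa,\sigma^2,\Sigma),\qquad \Psi_0=(0,0,1,1),\qquad \Theta=[-1,1]^2\times[1/2,2]^2 .
\]
Here $h$ is quadratic in $u$ and $A=H=1/\Sigma+2/\sigma^2\ge(1+n)/2$. Hence (B3) and (B4) hold, and $\ell$ is the exact log-likelihood. Given $w$, the variables
\[
\bar y=(y_1+y_2)/2\sim\N(\beta+\kappa w,\ \Sigma+\sigma^2/2),\qquad y_1-y_2\sim\N(0,2\sigma^2)
\]
are independent. So $\Psi$ is identifiable, and Jensen's inequality gives (A4). The score for $\beta$ is $(\bar y-\beta-\kappa w)/(\Sigma+\sigma^2/2)$, whence $J_\beta=K_\beta=2/3$. The remaining conditions are immediate, and \eqref{eq:claim} predicts the variance $3/2$.

By Theorem~\ref{thm:1}, $\hat\Psi$ is interior with probability tending to one. Subtracting the score equation for $\kappa$ from that for $\beta$ then gives $\sum_{i:w_i=0}(\bar y_i-\hat\beta)=0$. Thus $\hat\beta$ averages $N/2+o_p(N)$ independent $\N(0,3/2)$ variables, and
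\[
\sqrt N\,\hat\beta\xrightarrow{d}\N(0,3).
\]
A nominal $95\%$ interval based on \eqref{eq:claim} has limiting coverage of about $83\%$.

\section{Conclusions}

Consistency in the MEMoE follows from two properties of the true random effect: it is a competitor for the mode, and it acts on $h$ as a random linear perturbation. Asymptotic normality holds with the sandwich covariance of the full parameter vector, from which standard errors for an expert should be read.

As in the original paper, (A4) is an assumption, and we do not show that the Laplace approximation is free of bias. The results concern maximizers of $\LA$, not the iterates of an algorithm. They also use the lower bound $H\succeq\Sigma^{-1}$. The exact curvature $A$ has no such bound, and vanishing curvature can make a Laplace criterion unbounded \citep{nicosia}.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

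\section*{Proof of Theorem 1}

Put $r_j=y_j-z_j^\top u^*=x_j^\top\beta_{v_j,0}+\varepsilon_j$. Given $X$, the vector $r=(r_j)$ is independent of $u^*$. Define $R\ge1$ by
\[
R^2=n+\|w\|^2+\|u^*\|^2+\sum_j\big(\|x_j\|^2+\|z_j\|^2+r_j^2\big).
\]
By (A1), $\E R^6<\infty$; this section uses only $\E R^2<\infty$. The letters $c$ and $C$ denote positive constants that depend neither on the subject nor on $\Psi$. By (A2), all parameters are bounded and the $\sigma_k^2$ are bounded away from zero.

\begin{proposition}\label{prop:1}
For every $\Psi\in\Theta$ a mode exists, and every mode satisfies
\[
\|\hat u\|\le CR,\qquad |e_{jk}(\hat u)|\le CR,\qquad |\Lambda(\hat u;\Psi)|\le CR^2 .
\]
\end{proposition}

\begin{proof}
A mixture density is at most its largest component, so
\begin{equation}\label{eq:upper}
h(u;\Psi)\le Cn-c\Big\{\|u-\kappa w\|^2+\sum_j\min_ke_{jk}(u)^2\Big\}.
\end{equation}
Hence a mode exists. A mixture density is also at least its smallest component, and $e_{jk}(u^*)=r_j-x_j^\top\beta_k$, so
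\[
h(\hat u;\Psi)\ge h(u^*;\Psi)\ge-CR^2 .
\]
Thus, at $\hat u$, both $|h|$ and the expression in braces in \eqref{eq:upper} are at most $CR^2$. The three bounds follow, since $|e_{jk}-e_{jl}|\le CR$ and $c_2^{-1}I\preceq H\preceq CR^2I$.
\end{proof}

\begin{proposition}\label{prop:2}
Fix $\Psi\in\Theta$. With probability one, the mode at $\Psi$ is unique, and $\ell(\Psi_m)\to\ell(\Psi)$ for every sequence $\Psi_m\to\Psi$ in $\Theta$ and every choice of modes.
\end{proposition}

\begin{proof}
Let $g$ be the function $h(\cdot;\Psi)$ computed with $r$ in place of $y$. Expanding the Gaussian density of the random effect gives
\[
h(u^*+\eta;\Psi)=g(\eta)+T^\top\eta+(\text{a term free of }\eta),\qquad T=-\Sigma^{-1}u^* .
\]
The function $F(t)=\max_\eta\{g(\eta)+t^\top\eta\}$ is convex, and it is finite by \eqref{eq:upper}. If $\eta$ attains this maximum, then $F(t')\ge F(t)+(t'-t)^\top\eta$ for all $t'$. So wherever $F$ is differentiable, the only maximizer is $\nabla F(t)$. A finite convex function on $\R^q$ is differentiable outside a Lebesgue null set \citep[Theorem~25.5]{rock}. Given $(X,r)$, the function $F$ is fixed and $T$ has a normal density. This proves almost sure uniqueness.

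On that event, let $\Psi_m\to\Psi$. The modes $\hat u(\Psi_m)$ are bounded by Proposition~\ref{prop:1}. By continuity of $h$, each of their limit points is a mode at $\Psi$. They therefore converge to $\hat u(\Psi)$, and $\Lambda$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
For a closed ball $B$ of $\Theta$, let $S_B$ be the supremum of $\Lambda(u;\Psi')$ over all $\Psi'\in B$ and all modes $u$ at $\Psi'$.\footnote{This is measurable. The gap $\Delta(u;\Psi')=\max h(\cdot;\Psi')-h(u;\Psi')$ is continuous, and $\Lambda\to-\infty$ uniformly in $\Psi'$ as $\|u\|\to\infty$. Hence $S_B=\lim_{m\to\infty}\sup_{\R^q\times B}(\Lambda-m\Delta)$, and each supremum can be taken over a countable dense set.}
Fix $\epsilon>0$ and let $D=\{\Psi\in\Theta:\|\Psi-\Psi_0\|\ge\epsilon\}$, which we may assume nonempty. As $B$ shrinks to its center $\Psi\in D$, Proposition~\ref{prop:2} gives $S_B\to\ell(\Psi)$ almost surely. Since $|S_B|\le CR^2$, dominated convergence and (A4) give $\E S_B\to M(\Psi)<M(\Psi_0)$.

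By compactness, finitely many balls $B_m$ with $\E S_{B_m}<M(\Psi_0)$ cover $D$. The law of large numbers now gives
\[
\sup_{\Psi\in D}\frac{\LA(\Psi)-\LA(\Psi_0)}N
\le\max_m\frac1N\sum_{i=1}^N\big\{S_{B_m,i}-\ell_i(\Psi_0)\big\}
\xrightarrow{p}\max_m\E S_{B_m}-M(\Psi_0)<0 .
\]
As $\LA(\hat\Psi)-\LA(\Psi_0)\ge-o_p(N)$, it follows that $\Pr(\hat\Psi\in D)\to0$.
\end{proof}

\noindent{\it Remark:} No constant above depends on $n$. Theorem~\ref{thm:1} therefore allows unbounded random $n$, with (A1) replaced by $\E\{n+\|w\|^2+\sum_j(\|x_j\|^2+\|z_j\|^2)\}<\infty$. It also allows bounded nonrandom sizes $n_i$ with limiting frequencies, if subjects of equal size are identically distributed. In that case $\E$ averages over these frequencies, and the law of large numbers is applied to each size.

\section*{Proof of Theorem 2}

Constants may now depend on the bound for $n$. For a label vector $s\in[K]^n$, let
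\[
a_s(u;\Psi)=\log\varphi(u;\kappa w,\Sigma)+\sum_j\log\big\{\pi_{js_j}\varphi(e_{js_j}(u);0,\sigma_{s_j}^2)\big\},
\]
so that $e^h=\sum_se^{a_s}$. Each $a_s$ is quadratic in $u$, with negative Hessian $H_s=\Sigma^{-1}+\sum_jz_jz_j^\top/\sigma_{s_j}^2$. Write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the mean and covariance over $s$ under the weights $\gamma_s=e^{a_s-h}=\prod_j\gamma_{js_j}$. Then $H=\langle H_s\rangle$. Since the $\sigma_k^2$ have bounded ratios, $H_s\succeq cH$ for every $s$.

Let primes denote derivatives along any line in $(u,\Psi)$, and put $b_s=a_s'-h'$. From $\gamma_s'=\gamma_sb_s$ and $\langle b_s\rangle=0$ we obtain
\begin{equation}\label{eq:cum}
h'=\langle a_s'\rangle,\qquad
h''=\langle a_s''+b_s^2\rangle,\qquad
h'''=\langle a_s'''+3a_s''b_s+b_s^3\rangle .
\end{equation}
In particular $A=H-\operatorname{Cov}(\nabla_ua_s)$, so (B3) implies
\begin{equation}\label{eq:cov}
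\operatorname{Cov}(\nabla_ua_s)\preceq H .
\end{equation}

\begin{lemma}\label{lem:1}
For $\Psi\in U$, $A(\hat u;\Psi)\succeq cH(\hat u;\Psi)$.
\end{lemma}

\begin{proof}
If the $z_j$ are bounded, so is $H$, and (B3) suffices. In general, fix a unit vector $\nu$, and let $f(t)=h(\hat u+t\nu)-h(\hat u)\le0$ and $\lambda=\nu^\top A\nu\ge\lambda_0$. By (B4), $f(t)\ge-\lambda t^2/2-C|t|^3$, so $f\ge-C$ for $|t|\le\lambda^{-1/2}$. On the other hand, $e^{f}$ is a sum of $K^n$ Gaussian curves, each with height at most one and precision $\nu^\top H_s\nu\ge c\,\nu^\top H\nu$. Hence
\[
c\lambda^{-1/2}\le\int_\R e^{f(t)}\,dt\le C(\nu^\top H\nu)^{-1/2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:2}
On $U$, $\ell$ is twice continuously differentiable, with $\|\nabla\ell\|\le CR^3$ and $\|\nabla^2\ell\|\le CR^6$.
\end{lemma}

\begin{proof}
By (B3), the mode is the only zero of $\nabla_uh$ and is nondegenerate. The implicit function theorem shows that $\hat u$, and hence $\ell$, is twice continuously differentiable.

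Fix $\Psi_1\in U$, put $W=H(\hat u(\Psi_1);\Psi_1)^{-1/2}$, and use the coordinates $(\xi,\tau)$ given by
\[
u=\hat u(\Psi_1)+R^{-1}W\xi,\qquad \Psi=\Psi_1+R^{-3}\tau .
\]
All estimates below are at $(\xi,\tau)=0$, with constants independent of the subject and of $\Psi_1$. We must show that the first two $\tau$-derivatives of $\ell$ are $O(1)$. By the chain rule, it suffices to bound the first two derivatives of the mode $\hat\xi(\tau)$ and of $\Lambda(\xi,\tau)$.

\emph{The functions $a_s$.} By \eqref{eq:H}, $W$ and $Wz_j$ are $O(1)$. The residuals $e_{jk}$ and $u-\kappa w$ are affine in $(\xi,\tau)$. They have size $O(R)$ by Proposition~\ref{prop:1}, slope $O(R^{-1})$ in $\xi$, and slope $O(R^{-2})$ in $\tau$. Each quadratic term of $a_s$ is a constant times two residual coordinates times either $\sigma_k^{-2}$ or an entry of $\Sigma^{-1}$. Such a term is $O(R^2)$. Each $\xi$-derivative multiplies this bound by $R^{-2}$, and each $\tau$-derivative multiplies it by $R^{-3}$. The other nonconstant terms are multiples of $\log\pi_{jk}$, $\log\sigma_k^2$ and $\log|\Sigma|$. They depend only on $\tau$, and by (C2) their derivatives of order $m=1,2,3$ are $O(R^{-2m})$. Thus, along any unit direction in $(\xi,\tau)$,
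\[
\nabla_\xi a_s=O(1),\qquad\nabla_\tau a_s=O(R^{-1}),\qquad a_s'',\,a_s'''=O(R^{-2}).
\]

\emph{The function $h$.} By \eqref{eq:cov}, $\operatorname{Cov}(\nabla_\xi a_s)\preceq R^{-2}I$. Therefore $b_s=O(1)$ and $\langle b_s^2\rangle=O(R^{-2})$, and \eqref{eq:cum} gives
\[
h'=O(1),\qquad h'',\,h'''=O(R^{-2}).
\]
By polarization, the same bounds hold for all mixed partial derivatives of these orders.

\emph{The mode.} The map $G=R^2\nabla_\xi h$ thus has bounded first and second derivatives. By Lemma~\ref{lem:1}, $-\nabla_\xi G=WAW\succeq cI$. Differentiating $G(\hat\xi(\tau),\tau)=0$ once and then twice bounds the first two derivatives of $\hat\xi$.

\emph{The determinant.} The weights $\gamma_s=e^{a_s-h}\le1$ and the matrices $WH_sW$ are bounded together with their first two derivatives. So is $WHW=\sum_s\gamma_sWH_sW$, which equals $I$ at the origin. Hence $\log|H|=\log|WHW|-2\log|W|$ has bounded first and second derivatives, and so does $\Lambda$.
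\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $\E R^6<\infty$, Lemma~\ref{lem:2} shows that $J_\Psi$ and $K_\Psi$ are finite, and that $M$ can be differentiated under the expectation. By (A4) and (C1), $\E\nabla\ell(\Psi_0)=0$. By Theorem~\ref{thm:1}, $\hat\Psi\in U$ with probability tending to one. On that event $\nabla\LA(\hat\Psi)=0$, so
\[
J_N\sqrt N(\hat\Psi-\Psi_0)=\frac1{\sqrt N}\sum_{i=1}^N\nabla\ell_i(\Psi_0),\qquad
J_N=-\frac1N\int_0^1\nabla^2\LA\big(\Psi_0+t(\hat\Psi-\Psi_0)\big)\,dt .
\]
For small $\delta>0$, let $\omega(\delta)=\sup_{\|\Psi-\Psi_0\|\le\delta}\|\nabla^2\ell(\Psi)-\nabla^2\ell(\Psi_0)\|\le CR^6$. Consistency and the law of large numbers give $\|J_N-J_\Psi\|\le\E\omega(\delta)+o_p(1)$. By dominated convergence, $\E\omega(\delta)\to0$ as $\delta\to0$, so $J_N\xrightarrow{p}J_\Psi$. The normalized score tends to $\N(0,K_\Psi)$ by the central limit theorem, and Slutsky's lemma completes the proof.
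\end{proof}

\end{document}
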